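# The Smoothness Barrier: Tight Bounds on Reward Filtering for Bandits with Super Heavy-Tailed Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong, Huang, Yang and Wang (2021) reduce bandits with symmetric, polynomially tailed noise to sub-Gaussian bandits by pulling each chosen arm $\mathrm{polylog}(T)$ times and filtering the rewards. We determine how many pulls such a filter needs. For a broad class of known noise laws with characteristic function $\varphi$, a bounded number of pulls suffices if and only if $\int_1^\infty s^{-2}\log(1/\varphi(s))\,ds<\infty$. Under a regularity condition we find the optimal number up to a constant factor. For Student's $t$-noise with any degrees of freedom it is $\Theta((\log\log T)^2/\log\log\log T)$. When payoffs change between rounds, the same obstruction limits every algorithm, and we find the minimax regret law by law. With $K$ arms and Cauchy noise it is $\Theta(\sqrt{KT\log\log(T/K)})$.

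## 1 Introduction

Most bandit algorithms are analyzed under sub-Gaussian noise. Bubeck et al. (2013) weakened this assumption to a finite moment of order above one. Zhong et al. (2021) went on to symmetric noise with $\Pr(|\eta|>y)\le Cy^{-\alpha}$ for any $\alpha>0$, which need not have a mean.

Their method is a black-box reduction. Whenever a sub-Gaussian algorithm selects an arm, the arm is pulled $\tilde n$ times, and the algorithm receives the *mean of medians* of the rewards. Their batch size $\tilde n$ grows faster than $\log T$, and has order $\log^2T$ in their corollary for linear bandits. A $\sqrt T$ regret bound is thereby multiplied by $\sqrt{\tilde n}$. The payoff must also stay fixed during each batch. This raises a question:

> *What is the least cost of making super heavy-tailed rewards look sub-Gaussian?*

We show that the cost can be unbounded even when the noise law is known, and that the cause is smoothness of the density. Suppose a filter is nearly unbiased for payoffs in $[-1,1]$. If the density is smooth enough, the filter must stay nearly unbiased on a much longer interval, so it has to pass large outliers through. We compute the length of that interval. Our contributions are as follows.

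- **The optimal batch size** (Theorem 3.7). For Student's $t$-noise, which Zhong et al. use in their experiments, we reduce $\tilde n$ to order $(\log\log T)^2/\log\log\log T$ and prove that no filter does better.
- **The minimax regret with changing payoffs** (Theorem 4.3). This lower bound applies to all algorithms, and a one-pull filter attains it.
- **A criterion for constant cost.** The batch size is bounded exactly when the logarithmic integral of $\varphi$ converges. For noise of infinite variance, the same criterion decides whether regret $O(\sqrt{KT})$ is attainable with changing payoffs.

Our upper bounds use knowledge of the noise law, whereas the mean of medians needs only a tail bound. Our lower bounds hold with or without that knowledge.

### 1.1 Related Works

Kornilov et al. (2024) show that a median of a constant number of pulls has finite variance under symmetric heavy-tailed noise. With a tailored algorithm they obtain regret $\tilde O(\sqrt{KT})$ for fixed payoffs. That median is not sub-Gaussian, and their guarantee does not cover changing payoffs. Noisy adversarial feedback was studied by Resler and Mansour (2019) for binary noise. Bhatt and Kostina (2025) give sharp full-information bounds for Gaussian, uniform and log-concave noise. Lou et al. (2024) construct single-sample reductions from Laplace, Erlang and uniform location models.

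Our problem is also related to estimating linear functionals in deconvolution (Butucea and Comte, 2009; Pensky, 2017). Pensky's estimator of the mean assumes noise of finite variance. Meister (2007) exploits compact support through polynomial extrapolation in the frequency domain, as we do in Lemma 3.2. Van Es and Uh (2002) observe that deconvolution density estimators change behavior at the Cauchy law. Lemma 4.2 is an instance of the duality of Donoho and Liu (1991) and Polyanskiy and Wu (2019). Our work lies in evaluating the resulting extremal problem and its many-pull analogue.

The analytic ideas come from the Denjoy–Carleman theory. Convolving many uniform densities is classical (Hörmander, 1990, §1.3). Propagating smallness across scales goes back to Bang (1953) and Beurling (see Koosis, 1988, Ch. VII). We prove the versions we need.

## 2 Preliminaries

### 2.1 Notation

Unless stated otherwise, positive constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on the noise law. Unnumbered constants may change between occurrences. We write $\mathrm{clip}_R$ for projection onto $[-R,R]$. A variable $X$ is $\zeta$-sub-Gaussian if $\mathbb Ee^{t(X-\mathbb EX)}\le e^{\zeta^2t^2/2}$ for all real $t$.

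### 2.2 Bandits and Filters

In a linear bandit, arm $x$ returns $\theta^\top x+\eta$, where $|\theta^\top x|\le1$ and the noises are i.i.d. The following definition isolates the property that the black-box reduction uses, with $\varepsilon=\delta/T$.

**Definition 2.1.** An *$(n,\varepsilon)$-filter* is a possibly randomized function of $r_i=z+\eta_i$, $1\le i\le n$, with the following property. For every $z\in[-1,1]$, its output is within total variation distance $\varepsilon$ of some 1-sub-Gaussian law with mean $z$. Let $N(\varepsilon)$ be the least $n$ for which such a filter exists.

We also consider $K$ arms with *changing payoffs* $z_t(a)\in[-1,1]$, fixed in advance. The learner picks $a_t$ and observes $z_t(a_t)+\eta_t$. The minimax regret is
$$\mathrm{Reg}^*(K,T)=\inf_{\text{learner}}\ \sup_{z}\ \max_a\ \mathbb E\sum_{t=1}^T\big(z_t(a)-z_t(a_t)\big).$$

### 2.3 Super Heavy-Tailed Noise

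Throughout, $\eta$ has an even density $f(x)\asymp(1+|x|)^{-1-\alpha}$ for some $\alpha>0$, and $\varphi(s)=\mathbb E\cos(s\eta)$ is nonincreasing on $[0,\infty)$. In particular $\varphi\ge0$. All Student and non-Gaussian symmetric stable laws qualify.

**Definition 2.2.** For $k\ge1$, let
$$s_k=\min\{s>0:\varphi(s)=e^{-k}\},\qquad \ell_k=k\log(e+k/s_k).$$
For $\lambda>0$, let
$$m(\lambda)=\min\{m\ge2:\ell_m\ge\lambda\},\qquad M(\lambda)=1+\sum_{k\le m(\lambda)}\frac1{s_k}.$$
The noise is *quasi-analytic* if $\sum_k1/s_k=\infty$. It is *regular* if, for some $D\ge1$, we have $i/s_i\le Dj/s_j$ whenever $i\le j$.

The function $M$ is nondecreasing, and $M(\lambda)\le C(1+\lambda)$. Regular noise is quasi-analytic. Since
$$\sum_k1/s_k=\int_0^\infty s^{-2}\lfloor\log(1/\varphi(s))\rfloor\,ds,$$
quasi-analyticity means that the integral in the abstract diverges.

We use two consequences of the tail assumption. First, for all $x,y$,
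$$f(y+x)\le C(1+|x|)^{1+\alpha}f(y).\tag{1}$$
Second, let $\xi_n$ be the median of $n$ noises, with $n$ odd. A union bound over majorities gives a constant $y_0$ such that
$$\Pr(|\xi_n|>y)\le2^n\Pr(|\eta|>y)^{n/2}\le(y_0/y)^{\alpha n/2}.\tag{2}$$

## 3 Optimal Filters for Super Heavy-Tailed Noises

Both the upper and the lower bound use polynomial interpolation.

**Lemma 3.1.** Let $I\subseteq J$ be compact intervals and $p\ge1$. Let $P_0,\dots,P_p$ be the Lagrange basis at equispaced nodes $x_0,\dots,x_p$ of $I$, endpoints included. For $x\in J$ and $G\in C^{p+1}(J)$,
$$\sum_j|P_j(x)|\le\Big(\frac{2e|J|}{|I|}\Big)^p,\qquad\Big|G(x)-\sum_jG(x_j)P_j(x)\Big|\le\frac{|J|^{p+1}}{(p+1)!}\sup_J|G^{(p+1)}|.$$

*Proof.* Sum the bounds $|P_j(x)|\le(p|J|/|I|)^p/(j!(p-j)!)$ and use $p!\ge(p/e)^p$. The second claim is the usual remainder formula. ∎

### 3.1 Construction of the Filter

We expand $z$ in sines and estimate each sine without bias.

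**Lemma 3.2.** Let $m\ge2$ and $0<t_1\le\dots\le t_m=\tau$. Put
$$R=1+12\sum_{k\le m}\frac1{t_k},\qquad \chi(s)=\prod_{k\le m}\Big(\frac{\sin(6s/t_k)}{6s/t_k}\Big)^2,\qquad\beta(s)=\frac{2\chi(s)\sin(Rs)}{\pi s^2}.$$
Then $H(x)=\int_0^\infty\sin(sx)\beta(s)\,ds$ satisfies $|H(x)|\le\min(|x|,R)$. Moreover, there are finitely many points $\sigma_j\in[\tau/2,\tau]$ and reals $b_j$, with $e^m\sum_j|b_j|\le2/\tau$, such that for $|z|\le1$,
$$\Big|z-\int_0^\tau\sin(sz)\beta(s)\,ds-\sum_jb_j\sin(\sigma_jz)\Big|\le(e+m/\tau)^{-m}.\tag{3}$$

*Proof.* Let $U$ be a sum of $2m$ independent uniform variables, two on each interval $[-6/t_k,6/t_k]$. Its characteristic function is $\chi$, and $|U|\le R-1$. The identity
$$\mathrm{clip}_R(x)=\frac2\pi\int_0^\infty\frac{\sin(sx)\sin(Rs)}{s^2}\,ds$$
gives $H(x)=\mathbb E\,\mathrm{clip}_R(x+U)$. So $H$ is odd, 1-Lipschitz and bounded by $R$, and $H(z)=z$ on $[-1,1]$.

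It remains to approximate the integral over $s>\tau$. The function $G(s)=\sin(sz)/s=\int_0^z\cos(sy)\,dy$ and all its derivatives are bounded by 1. For $s\ge\tau$ we have $|s\beta(s)|\le36^{-m}(\tau/s)^{2m}/s$.

If $\tau>m$, take $b_j=0$. The error is at most $36^{-m}$, which gives (3).

If $\tau\le m$, interpolate $G$ at $m+1$ equispaced nodes $\sigma_j$ of $[\tau/2,\tau]$, and set $b_j=\sigma_j^{-1}\int_\tau^\infty P_j(s)\,s\beta(s)\,ds$. Lemma 3.1 gives $\sum_j|P_j(s)|\le(4es/\tau)^m$ for $s\ge\tau$. Hence
$$e^m\sum_j|b_j|\le(2/\tau)(4e^2/36)^m\le2/\tau.$$
The error in (3) is at most
$$36^{-m}\int_\tau^\infty\frac{s^{m+1}}{(m+1)!}\Big(\frac\tau s\Big)^{2m}\frac{ds}s\le\frac{\tau^m}{36^m\,m!}\le\Big(\frac{e\tau}{36m}\Big)^m\le(e+m/\tau)^{-m}.\qquad∎$$

**Proposition 3.3.** For every odd $n\ge1$ and $\lambda>0$, there is a function $Y$ of $r_1,\dots,r_n$ such that, for $|z|\le1$,
$$|\mathbb EY-z|\le e^{-n\lambda},\qquad|Y|\le C\big(1+\min\{|\xi_n|,\ M(\lambda)+\log n\}\big).$$

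*Proof.* For a small constant $c_0\le s_1$, put $t_k=c_0k$ for $k<n$ and $t_k=ns_{\lfloor k/n\rfloor}$ for $k\ge n$. Apply Lemma 3.2 with $m=n\,m(\lambda)$. Then $R\le C(M(\lambda)+\log n)$, and the right side of (3) equals $e^{-n\ell_{m(\lambda)}}\le e^{-n\lambda}$.

Suppose a statistic $X$ has the form $z$ plus a symmetric error with characteristic function $\varphi_X$. Then $S_s=\sin(sX)/\varphi_X(s)$ has mean $\sin(sz)$. We choose $X$ according to $s$ so that
$$|S_s|\le e^k\quad\text{whenever }s\le t_k.\tag{4}$$

- For $s\le c_0$, use the median. By (2), $\mathbb E|\xi_n|^{\alpha'}\le C$ uniformly in $n$, where $\alpha'=\min(1,\alpha/4)$. So $1-\varphi_X(s)\le Cs^{\alpha'}\le1/2$.
- For $c_0<s\le c_0(n-1)$, fix an odd $n_0>2/\alpha$, so that $\mu=\mathbb E|\xi_{n_0}|<\infty$. If $n\ge n_0$, use the mean of the medians of $n'=\lfloor n/n_0\rfloor$ blocks of size $n_0$. Provided $c_0\le1/(4n_0\mu)$, we get $\varphi_X(s)\ge(1-s\mu/n')^{n'}\ge e^{-2s\mu}\ge e^{-s/c_0}$. If $n<n_0$, use the sample mean, for which $\varphi_X(s)\ge\varphi(c_0)^{n_0}\ge1/e$.
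- For all remaining $s\le\tau$, use the sample mean. Here $\varphi_X(s)=\varphi(s/n)^n\ge e^{-nj}$ for $s\le ns_j$.

Define
$$Y=\int_0^\tau S_s\,\beta(s)\,ds+\sum_jb_jS_{\sigma_j}.$$
Near zero, $\mathbb E|S_s\beta(s)|\le CRs^{\alpha'-1}$. So Fubini's theorem and (3) give the bias bound.

For $s\ge t_k$ we have $\chi(s)\le36^{-k}$. With (4), this gives $|S_s|\chi(s)\le e$ on $(0,\tau]$. The integral over $[c_0,\tau]$ is therefore at most $e/c_0$ in absolute value, and the finite sum is at most $2/c_0$. With $X=z+\xi_n$, the remaining integral equals
$$H(X)-\int_{c_0}^\infty\sin(sX)\beta(s)\,ds+\int_0^{c_0}\sin(sX)\beta(s)\Big(\frac1{\varphi_X(s)}-1\Big)ds.$$
The middle term is bounded by $1/c_0$. In the last term, $|\sin(sX)\beta(s)|\le\min(|X|,R)/s$ and $0\le1/\varphi_X(s)-1\le Cs^{\alpha'}$. Thus $|Y|\le C(1+\min(|X|,R))$. ∎

### 3.2 Limits of Arbitrary Filters

Write $\|u\|_*^2=\int u^2/f$. We first express the smoothness of $f$ in this norm.

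**Lemma 3.4.** Let $\vartheta=\alpha/(2+4\alpha)$. There are smooth functions $f_k$ with
$$\|f-f_k\|_*\le Ce^{-\vartheta k},\qquad\|f_k^{(j)}\|_*\le C(Cs_k)^j\quad(j\ge0).$$
If the noise is regular, then also $\|f^{(j)}\|_*\le(Cs_j)^j$ for $j\ge1$.

*Proof.* Take an even Schwartz function $\psi$ whose Fourier transform takes values in $[0,1]$, equals 1 on $[-1,1]$, and vanishes outside $[-2,2]$. Integrating by parts a fixed number of times in the inversion formula gives $\int(1+|y|)^{1+\alpha}|\psi^{(j)}(y)|\,dy\le C^{j+1}$. Let $\psi_s(x)=s\psi(sx)$. By (1) and Minkowski's inequality,
$$\|u*\psi_s^{(j)}\|_*\le C(Cs)^j\|u\|_*\qquad(s\ge s_1).\tag{5}$$
Put $f_k=f*\psi_{s_k}$. The derivative bound follows from (5) and $\|f\|_*=1$.

By (1), $|f-f_k|\le Cf$. Since $\varphi\ge0$, Gaussian smoothing and monotone convergence give $\int\varphi\le2\pi\sup f$. Plancherel's theorem then gives $\int(f-f_k)^2\le\frac1{2\pi}\int_{|s|\ge s_k}\varphi^2\le Ce^{-k}$. Splitting the integral at $|x|=y\ge1$,
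$$\|f-f_k\|_*^2\le Cy^{1+\alpha}e^{-k}+Cy^{-\alpha}.$$
Take $y=e^{k/(1+2\alpha)}$.

For the last claim, convolution with $\psi_{2s_{k+1}}$ fixes $f_{k+1}-f_k$. So (5) gives $\|(f_{k+1}-f_k)^{(j)}\|_*\le Ce^{-\vartheta k}(Cs_{k+1})^j$. Regularity gives $s_{k+1}\le D(1+k/j)s_j$, and $(1+k/j)^j\le(2/\vartheta)^je^{\vartheta k/2}$. Now sum the series $f=f_1+\sum_k(f_{k+1}-f_k)$. ∎

The next lemma spreads smallness from one interval to a longer one.

**Lemma 3.5.** For $\omega\in(0,1]$ and $\Lambda\ge1$, there are $c_1>0$ and $C_1\ge1$, depending only on $\omega$ and $\Lambda$, such that the following holds. Let $B\ge2$, $k\ge C_1\log B$ and $t>0$. Suppose that on $[-W,W]$,
$$|F-G|\le Be^{-\omega k},\qquad|G^{(j)}|\le Bt^j\quad(1\le j\le k).$$
Suppose also that $|F|\le e^{-\omega k}$ on $[-\rho,\rho]$, that $0<d\le\min(\Lambda\rho,c_1k/t)$, and that $\rho+d\le W$. Then $|F|\le e^{-\omega k/2}$ on $[-\rho-d,\rho+d]$.

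*Proof.* Let $\kappa=\omega/(4\log(2e(1+\Lambda)))$, $c_1=\kappa e^{-\omega/\kappa}/(2e)$ and $p=\lfloor\kappa k\rfloor$. For large $C_1$ we have $1\le p\le k-1$. Apply Lemma 3.1 with $I=[\rho-d/\Lambda,\rho]$ and $J=[\rho-d/\Lambda,\rho+d]$. Since $|G|\le2Be^{-\omega k}$ on $I$, on $J$ we get
$$|G|\le2Be^{-3\omega k/4}+B\Big(\frac{2etd}{p+1}\Big)^{p+1}\le3Be^{-3\omega k/4}.$$
So $|F|\le4Be^{-3\omega k/4}\le e^{-\omega k/2}$ on $J$, once $C_1\ge12/\omega$. The left endpoint is symmetric. ∎

For $g:\mathbb R^n\to\mathbb R$, write
$$\|g\|^2=\mathbb Eg(\eta_1,\dots,\eta_n)^2,\qquad h_g(x)=\mathbb Eg(x+\eta_1,\dots,x+\eta_n),$$
and $\mathrm{bias}(g)=\sup_{|z|\le1}|h_g(z)-z|$.

**Proposition 3.6.**

(a) For quasi-analytic noise and any $n,W\ge1$, there is $\delta_0>0$ such that $\|g\|\le W$ and $\mathrm{bias}(g)\le\delta_0$ imply $|h_g(x)-x|\le1$ for $|x|\le W$.

(b) For regular noise there are constants $c,M_0$, independent of $n$, with the following property. If $M=M(\lambda)\ge M_0$, $\|g\|\le M$ and $\mathrm{bias}(g)\le e^{-n\lambda/4}$, then $|h_g(x)-x|\le1$ for $|x|\le cM$.

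*Proof.* Put $F(x)=h_g(x)-x$, and take $W=M$ in (b). By Cauchy–Schwarz and (1), for $|x|\le W$,
$$\Big|\int g(y)\prod_iu_i(y_i-x)\,dy\Big|\le(2W)^{Cn}\prod_i\|u_i\|_*.\tag{6}$$
Translations are strongly continuous in $\|\cdot\|_*$. We may therefore differentiate under the integral whenever the relevant derivatives of the $u_i$ have finite norm. Let $B=(2W)^{C_2n}$, with $C_2$ large.

(a) Let $G_k(x)=\int g(y)\prod_if_k(y_i-x)\,dy-x$. Replace $f$ by $f_k$ one factor at a time. Lemma 3.4 and (6) give $|F-G_k|\le Be^{-\vartheta k}$, and the Leibniz rule gives $|G_k^{(j)}|\le B(Cns_k)^j$.

Lemma 3.5, with $\omega=\vartheta$ and $\Lambda=1$, thus allows a step of length $d_k=\min(1,c_1k/(Cns_k))$ for every $k\ge C_1\log B$. By Cauchy condensation, the sum of $d_k$ over powers of two diverges. Choose a power of two $k_0$ such that the allowed dyadic steps with $k\le k_0$ sum to at least $W$, and set $\delta_0=e^{-\vartheta k_0}$. Start from $\rho=1$ and take the steps $k=k_0,k_0/2,\dots$, shortening the last one so as to stop at $W$.

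(b) *Step 1: derivatives.* Fix $j\ge1$ and put $p=\lceil j/n\rceil$. Regularity gives $s_i\le Ds_p\max(p,i)/p$, and $\max(p,i)^i\le e^{p+i}\,i!$. So Lemma 3.4 yields
$$\|f^{(i)}\|_*/i!\le e^p(Cs_p/p)^i\qquad(i\ge0).$$
The Leibniz expansion of $h_g^{(j)}$ has at most $2^{j+n}$ multi-indices. By (6),
$$|h_g^{(j)}|\le(2W)^{Cn}\,j!\,2^{j+n}e^{np}(Cs_p/p)^j.$$
Now $np\le j+n$ and $j!/p^j\le n^j$. Hence there is $C_3\ge1$ such that, for every integer $q\ge1$,
$$|F^{(j)}|\le B(C_3ns_q)^j\quad\text{on }[-W,W],\qquad1\le j\le nq.\tag{7}$$

*Step 2: scales.* Take $c_1,C_1$ from Lemma 3.5 with $\omega=1$ and $\Lambda=D$. Set
$$c_2=\min(c_1,e^{-4}/2)/C_3,\qquad d_q=c_2q/s_q,\qquad m=m(\lambda),\qquad Q=16(1+\log D).$$
Let $q_0$ be the largest power of two not exceeding $(m-1)/Q$. Let $q_1$ be the least power of two that is at least $C_1C_2\log(2M)$, so that $nq_1\ge C_1\log B$. Since $m\ge s_1(M-1)$, for large $M_0$ we have $q_0\ge m/(4Q)\ge q_1$. Regularity and the minimality of $m$ give
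$$\ell_{q_0}\le\ell_{m-1}/16<\lambda/16.$$

*Step 3: the first interval.* Put $k=nq_0$ and $\rho_0=\max(1,d_{q_0})$. On $[-1,1]$ we have $|F|\le e^{-4n\ell_{q_0}}\le e^{-4k}$. If $\rho_0>1$, apply Lemma 3.1 in degree $k-1$, with $I=[-1,1]$ and $J=[-\rho_0,\rho_0]$. Using (7) and $2e\rho_0\le q_0/s_{q_0}$, on $J$ we get
$$|F|\le e^{-4n\ell_{q_0}}(2e\rho_0)^k+B(2ec_2C_3)^k\le(1+B)e^{-3k}.$$
In either case, $|F|\le e^{-nq_0}$ on $[-\rho_0,\rho_0]$.

*Step 4: propagation.* For $q=q_0,q_0/2,\dots,q_1$, apply Lemma 3.5 with $G=F$, $k=nq$, $t=C_3ns_q$ and $d=d_q$. Regularity gives $d_q\le D\rho_0$, as the lemma requires. We obtain $|F|\le1$ up to radius $\rho=\rho_0+\sum_qd_q$.

Since $1/s_j$ is decreasing,
$$\frac{q_0}m(M-1)-\frac{q_1}{s_1}\le\sum_{j=q_1}^{q_0}\frac1{s_j}\le\sum_q\frac q{s_q}\le2(M-1).$$
The upper bound gives $\rho\le1+4c_2(M-1)\le W$, so every step stays inside $[-W,W]$. Because $q_1=O(\log M)$, the lower bound gives $\rho\ge cM$ for large $M_0$. ∎

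### 3.3 The Optimal Batch Size

**Theorem 3.7.** For $L=\log(1/\varepsilon)\ge1$, let
$$n_*(L)=\min\{n\ge1:\ M(L/n)^2\le n\log(en)\}.$$

(i) We always have $N(\varepsilon)\lesssim n_*(L)$. For regular noise, $N(\varepsilon)\asymp n_*(L)$.

(ii) If the noise is quasi-analytic, then $N(\varepsilon)\to\infty$ as $\varepsilon\to0$. Otherwise $N(\varepsilon)$ is bounded.

*Proof. Upper bound.* Take $Y$ from Proposition 3.3, with $\lambda=L/n_*$ and any odd $n\ge n_*$. Then $M(\lambda)+\log n\le2\sqrt{n\log(en)}$.

Suppose $\max(e,y_0^2)\le y\le2\sqrt{n\log(en)}$. Treating $y\le\sqrt n$ and $y>\sqrt n$ separately shows that $y^2\le12n\log y$. By (2),
$$\Pr(|\xi_n|>y)\le y^{-\alpha n/4}\le e^{-\alpha y^2/48}.$$
It follows that $\Pr(|Y|>y)\le Ce^{-cy^2}$ for all $y>0$, uniformly in $n$, $L$ and $z$.

Let $\varepsilon'=e^{-n\lambda}$. Mix the law of $Y$ with a point mass of weight $\varepsilon'$ at
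$$z-(1-\varepsilon')(\mathbb EY-z)/\varepsilon'\in[-2,2].$$
The mixture has mean exactly $z$, and it is $\zeta$-sub-Gaussian for a constant $\zeta$. So the average of $J=\lceil\zeta^2\rceil$ independent copies of $Y$ is a $(Jn,J\varepsilon')$-filter. The least odd $n\ge(1+\log J)n_*$ gives $J\varepsilon'\le\varepsilon$. This proves the upper bound. If the noise is not quasi-analytic, then $M$, and hence $n_*$, is bounded.

*Lower bound.* We may assume that $L$ is large. Let $Y$ be an $(n,\varepsilon)$-filter, and set
$$g(r)=\mathbb E[\mathrm{clip}_{\sqrt L}(Y)\mid r_1,\dots,r_n].$$
Comparison with the sub-Gaussian laws of Definition 2.1 gives
$$\mathrm{bias}(g)\le2\varepsilon\sqrt L+2\int_{\sqrt L-1}^\infty e^{-y^2/2}\,dy\le e^{-L/4}.$$
At $z=0$, Jensen's inequality gives $\mathbb Ee^{g^2/4}\le\sqrt2+\varepsilon e^{L/4}\le3$. In particular $\|g\|\le3$.

Suppose that $h_g(\rho)\ge\rho-1$ for some $\rho\ge2$. By Jensen's inequality and (1),
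$$e^{(\rho-1)^2/4}\le\mathbb Ee^{g(\rho+\eta_1,\dots,\rho+\eta_n)^2/4}\le3\big(C(1+\rho)^{1+\alpha}\big)^n.$$
Therefore
$$\rho^2\le Cn\log(e\rho).\tag{8}$$

For quasi-analytic noise and fixed $n$, Proposition 3.6(a) supplies arbitrarily large $\rho$ as $\varepsilon\to0$. This contradicts (8) and proves (ii).

For regular noise, let $M=M(L/n)$. If $M$ exceeds a large constant, Proposition 3.6(b) and (8) give $M^2\le Cn\log(eM)$. Otherwise this inequality is trivial. It implies $M\le Cn$, and hence $M^2\le C'n\log(en)$. Since $M(\cdot)$ is nondecreasing, $n_*(L)\le\lceil C'\rceil n$. ∎

**Remark 3.8 (Comparison with the mean of medians).** The concentration theorem of Zhong et al. makes the mean of medians an $(n,\varepsilon)$-filter with $n=O(L^2)$. For every law in our class, Theorem 3.7 gives $N(\varepsilon)\lesssim L^{2/3}/\log L$ for large $L$. Indeed, if $2\lambda/\log\lambda\le k<m(\lambda)$, then $\ell_k<\lambda$ forces $1/s_k\le\sqrt\lambda/k$. So $M(\lambda)\lesssim\lambda/\log\lambda$, and the bound on $n_*$ follows.

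## 4 Regret for Super Heavy-Tailed Bandits

### 4.1 The Black-Box Reduction

Our filter can replace the mean of medians in the framework of Zhong et al.

**Corollary 4.1.** Let $T\ge3$. Suppose a linear bandit algorithm has pseudo-regret at most $\mathcal R(T,\delta)$ with probability $1-\delta$ under centered, conditionally 1-sub-Gaussian noise. Run it on filtered batches of $N=N(\delta/T)\lesssim n_*(\log(T/\delta))$ pulls. With probability at least $1-2\delta$, its pseudo-regret is at most $N\,\mathcal R(\lceil T/N\rceil,\delta)$.

*Proof.* Couple each filtered reward with its sub-Gaussian counterpart. Some coupling fails with probability at most $\delta$. Each decision is played at most $N$ times. ∎

Theorem 3.7 shows that, for regular noise, this batch size has the optimal order. It limits fixed-batch filters, and does not by itself bound the regret of other algorithms. We next prove a bound for all algorithms, in the model with changing payoffs.

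### 4.2 Minimax Regret with Changing Payoffs

From now on $n=1$.

**Lemma 4.2.** There is a constant $C_4\ge1$ with the following property. Let $T\ge K\ge2$, $r>0$ and $\Delta=r\sqrt{K/(8C_4T)}\le1$. If every $g$ with $\|g\|\le r$ has $\mathrm{bias}(g)\ge\Delta$, then $\mathrm{Reg}^*(K,T)\ge\Delta T/4\asymp r\sqrt{KT}$.

*Proof.* The functions $z\mapsto z-h_g(z)$ with $\|g\|\le r$ form a convex subset of $C[-1,1]$ that misses the open ball of radius $\Delta$. By the Hahn–Banach theorem, some signed measure $\sigma$ of norm one satisfies $\int(z-h_g)\,d\sigma\ge\Delta$ for all these $g$. Optimizing over $g$ gives
$$\int z\,d\sigma-r\|\sigma*f\|_*\ge\Delta.$$
Replace $\sigma$ by its odd part, which preserves $\int z\,d\sigma$ and increases neither norm. Then scale it down so that $\int z\,d\sigma=\Delta$. Now $\sigma$ has total mass zero, and $\|\sigma*f\|_*\le\Delta/r$.

Add equal point masses at zero to its positive and negative parts, to obtain probability measures $\pi_+$ and $\pi_-$ on $[-1,1]$. Their means differ by $\Delta$, and $\pi_+*f\ge cf$ by (1). Hence, for a suitable $C_4$,
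$$\mathrm{KL}(\pi_-*f\,\|\,\pi_+*f)\le\int\frac{(\sigma*f)^2}{\pi_+*f}\le\frac{C_4\Delta^2}{r^2}=\frac K{8T}.$$

We finish as in Auer et al. (2002). In environment 0, all payoffs are independent draws from $\pi_-$. In environment $a$, arm $a$ uses $\pi_+$ instead. Let $T_a$ count the pulls of arm $a$. The chain rule and Pinsker's inequality give
$$\mathbb E_aT_a\le\mathbb E_0T_a+T\sqrt{K\,\mathbb E_0T_a/(16T)}.$$
The average over $a$ is at most $T/K+T/4\le3T/4$. Some environment therefore has expected regret at least $\Delta T/4$, and so does some deterministic payoff sequence. ∎

For $M\ge1$, define
$$v(M)=\begin{cases}M^{2-\alpha},&\alpha<2,\\ \log(eM),&\alpha=2,\\ 1,&\alpha>2.\end{cases}$$
Thus $v(M)\asymp\mathbb E\min(\eta^2,M^2)$.

**Theorem 4.3.** Let $T\ge K\ge2$ and $L=\log(eT/K)$.

(i) We always have $\sqrt{KT}\lesssim\mathrm{Reg}^*(K,T)\lesssim\sqrt{KT\,v(M(L))}$. For regular noise,
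$$\mathrm{Reg}^*(K,T)\asymp\sqrt{KT\,v(M(L))}.$$

(ii) If $\alpha\le2$ and the noise is quasi-analytic, then $\mathrm{Reg}^*(K,T)/\sqrt{KT}\to\infty$ as $T/K\to\infty$. In all other cases, $\mathrm{Reg}^*(K,T)\asymp\sqrt{KT}$.

*Proof. Lower bounds.* For a small constant $r\le1$, (1) shows that $\|g\|\le r$ implies $|h_g(1)|\le1/2$. Lemma 4.2 then gives the bound $c\sqrt{KT}$.

Next, $f*f\le Cf$, because one of $|y|$ and $|x-y|$ is at least $|x|/2$. Suppose $|h_g(x)-x|\le1$ on $[-\rho,\rho]$, with $\rho\ge4$. For independent noises $\eta,\eta'$, Jensen's inequality gives
$$\|g\|^2\gtrsim\mathbb Eg(\eta+\eta')^2\ge\mathbb Eh_g(\eta)^2\gtrsim\int_2^\rho x^2f(x)\,dx\asymp v(\rho).\tag{9}$$

For regular noise we may assume that $M=M(L)$ is large, and hence that $L$ is large. Take $r=c'\sqrt{v(M)}\le M$, with $c'$ small. By Proposition 3.6(b) and (9), no $g$ with $\|g\|\le r$ has bias at most $e^{-L/4}$. Also $\Delta\lesssim Le^{-L/2}$, so $\Delta\le e^{-L/4}$. Lemma 4.2 now gives the matching lower bound.

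For quasi-analytic noise with $\alpha\le2$, fix any $r$. Choose $W\ge\max(r,4)$ so large that (9), with $\rho=W$, forces $\|g\|>r$. By Proposition 3.6(a), Lemma 4.2 applies once $T/K$ is large. Since $r$ is arbitrary, the ratio diverges.

*Upper bound.* We may assume that $T/K$ is large, since the regret is at most $2T$. Apply Proposition 3.3, with $n=1$ and $\lambda=L$, to each observation. The outputs $Y_t$ have bias at most $K/T$ and satisfy $|Y_t|\le CL$. Their conditional second moments are at most $V=Cv(M(L))\ge1$.

We feed them to the Tsallis-entropy algorithm (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021), with uniform exploration. Let $\nu=(TV)^{-1/2}$ and $\gamma=\sqrt{K/T}\le1/2$. In round $t$:

1. Let $p_t$ minimize $\nu\langle p,\sum_{u<t}y_u\rangle-2\sum_a\sqrt{p(a)}$ over the simplex.
2. Draw $a_t$ from $\tilde p_t=(1-\gamma)p_t+\gamma/K$.
3. Set $y_t(a)=-Y_t\,\mathbf 1\{a_t=a\}/\tilde p_t(a)$.

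The follow-the-regularized-leader inequality (Lattimore and Szepesvári, 2020, Ch. 28) states that, for every arm $a^*$,
$$\sum_t\big(\langle p_t,y_t\rangle-y_t(a^*)\big)\le\frac{2\sqrt K}\nu+\sum_{t,a}\bigg[(p_t(a)-p_{t+1}(a))y_t(a)-\frac{\big(\sqrt{p_{t+1}(a)}-\sqrt{p_t(a)}\big)^2}{\nu\sqrt{p_t(a)}}\bigg].$$
Fix $t$ and $a$. Write $p_{t+1}(a)=p_t(a)(1+u)^2$ and $w=\nu\sqrt{p_t(a)}\,y_t(a)$. For large $T/K$,
$$|w|\le CL\nu\sqrt{2K/\gamma}\le CL\sqrt{2\gamma}\le1/2.$$
The bracket equals $\nu^{-1}\sqrt{p_t(a)}\,(-2wu-(1+w)u^2)$, which is at most $2\nu p_t(a)^{3/2}y_t(a)^2$. Summed over $a$, its conditional expectation is at most $4\nu V\sqrt K$. The right side therefore has expectation at most $6\sqrt{KTV}$.

The bias adds at most $2K$ to the regret, and exploration adds at most $2\gamma T$. This proves (i). In the remaining cases of (ii), $v(M(L))$ is bounded. ∎

**Remark 4.4.** The hard instances in Lemma 4.2 are i.i.d. So Theorem 4.3 also holds for stochastic bandits whose bounded random payoffs are observed through the noise.

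## 5 Examples

Symmetric $\alpha$-stable noise has $\varphi(s)=e^{-|s|^\alpha}$, so $s_k=k^{1/\alpha}$. Adding an independent Gaussian preserves the tail, by (1), and gives $s_k\asymp\sqrt k$.

For Student's $t$-noise with $\alpha$ degrees of freedom, $\varphi(s)$ is proportional to $s^{\alpha/2}\mathrm K_{\alpha/2}(\sqrt\alpha\,s)$, where $\mathrm K$ is the modified Bessel function. It is decreasing, and $\log(1/\varphi(s))\sim\sqrt\alpha\,s$. So $s_k\asymp k$.

If $s_k\asymp k$, then $M(\lambda)\asymp\log\lambda$ and $n_*(L)\asymp(\log L)^2/\log\log L$. If $s_k\asymp k^{1-b}$ with $0<b<1$, then $\ell_k\asymp k\log k$, so
$$M(\lambda)\asymp(\lambda/\log\lambda)^b,\qquad n_*(L)\asymp L^{2b/(1+2b)}/\log L.$$
The noise is regular in both cases. Theorems 3.7 and 4.3 give the following orders for large $L$. Every entry is both an upper and a lower bound.

| Noise | $N(\varepsilon)$, with $L=\log(1/\varepsilon)$ | $\mathrm{Reg}^*/\sqrt{KT}$, with $L=\log(eT/K)$ |
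|---|---|---|
| Student, $\alpha<2$ (Cauchy: $\alpha=1$) | $(\log L)^2/\log\log L$ | $(\log L)^{1-\alpha/2}$ |
| Student, $\alpha=2$ | $(\log L)^2/\log\log L$ | $\sqrt{\log\log L}$ |
| Student, $\alpha>2$ | $(\log L)^2/\log\log L$ | $1$ |
| Stable, $\alpha<1$ | $1$ | $1$ |
| Stable, $1<\alpha<2$ | $L^{(2\alpha-2)/(3\alpha-2)}/\log L$ | $(L/\log L)^{(\alpha-1)(2-\alpha)/(2\alpha)}$ |
| Stable ($\alpha<2$) plus Gaussian | $\sqrt L/\log L$ | $(L/\log L)^{(2-\alpha)/4}$ |

The laws plotted in Figure 1 of Zhong et al. show how little the tail index says. The $0.5$-stable law has no mean, yet it can be filtered with a bounded batch. Student's law with $0.5$ degrees of freedom has the same tail index and cannot. Neither can Student's law with three degrees of freedom, although its variance is finite.

## 6 Conclusion

For regular noise laws, we have determined the batch size needed to turn super heavy-tailed rewards into sub-Gaussian ones, and the minimax regret when payoffs change between rounds. Both are governed by the partial sums of $\sum_k1/s_k$. For quasi-analytic laws that are not regular, we prove upper bounds and the divergence criteria, but no matching rate. We also leave open which of these rates can be attained when the noise law is only partly known.
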